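\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\algo}{\textsc{Graph2Seq}}
\newcommand{\model}{\textsc{local-gather}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\val}{\mathrm{val}}

\title{How Long Must a Graph Sequence Be?\\
A Tight $\eps^{-1}\log\log n$ Bound for Bounded Degree,\\ Few Noise Bits and Limited Global Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo{} represents each vertex by a noisy time series and lengthens the series when the graph grows. How fast the length must grow was left open. We determine this rate for decoders in the \model{} model with limited noise and limited global readout. On $n$-vertex graphs whose degree is bounded by a large enough constant, length $\Theta(\eps^{-1}\log\log n)$ is necessary and sufficient to solve minimum vertex cover, maximum independent set and max cut with relative error $\eps$. This holds for every $\eps$ between $(\log n)^{-1/500}$ and a small constant. The upper bound uses one random bit per vertex per step and a single readout of unlimited computational power. The lower bound allows $(\log n)^{1/500}$ bits per step, drawn once, and $2^{(\log n)^{1/3}}$ readouts. It applies to greedy decoders, which add one vertex at a time and recompute all local scores after each addition.
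\end{abstract}

\section{Introduction}

A learned graph algorithm is useful only if it keeps working on graphs much larger than those it was trained on. Venkatakrishnan, Alizadeh and Viswanath~\cite{g2s} argued that this requires a representation whose length grows with the input. Their method, \algo{}, runs noisy message passing and represents a vertex by its whole trajectory. They formalized the idea in the \model{} model, where each vertex summarizes its neighborhood and a global step reads the summaries. They showed that infinitely long trajectories determine the graph, and that no fixed length computes the minimum vertex cover exactly.

These two results leave a wide gap. The goal in practice is a near-optimal solution, and the experiments in~\cite{g2s} needed surprisingly little growth: length $5$ on $15$ vertices, and at most $15$ on $25{,}000$ vertices. Moreover, the impossibility result concerns a single evaluation of the network. The solvers of~\cite{dai,g2s} select one vertex, mark it and evaluate again, so a network of fixed depth can carry information across the entire graph. This paper addresses the following question: \emph{how long must the sequence be to obtain relative error $\eps$ on graphs with $n$ vertices?}

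We show that on bounded-degree graphs the answer is $\Theta(\eps^{-1}\log\log n)$, provided that the noise has few bits and the global readout is not used too often (\S\ref{sec:length}). Our findings are:
\begin{enumerate}[noitemsep,topsep=2pt]
\item One random bit per step and one readout give relative error $\eps$ on \emph{every} bounded-degree graph at length $O(\eps^{-1}\log\log n)$, for $\eps\ge 1/\log n$. The readout is not computationally efficient.
\item For large constant degree and $(\log n)^{-1/500}\le\eps\le c$, this length is optimal for all three problems studied in~\cite{g2s}. It remains optimal with greedy decoding, $(\log n)^{1/500}$ noise bits per step and $2^{(\log n)^{1/3}}$ readouts.
\item On random regular graphs, such decoders based on message passing gain asymptotically nothing over constant-radius local algorithms until the length reaches order $\log\log n$ (\S\ref{sec:greedy}).
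\end{enumerate}

\section{Related Work}

{\bf Random features.}
Deterministic message passing is no stronger than color refinement~\cite{morris,xu}. Random features remove this limit~\cite{abboud,sato21}. Rosenbluth and Grohe~\cite{rg} simulate every graph algorithm on connected graphs with a recurrent network, using $O(n\log n)$ random bits and polynomial overhead. Recent work studies approximation rates~\cite{gonon} and expressivity across graph sizes~\cite{nerem}. The usual route to universality is to give each vertex a globally unique random identifier. Our vertices have far too few bits for that. We use instead the observation from shotgun assembly~\cite{mr} that a large randomly labeled neighborhood is unique.

\smallskip\noindent
{\bf Depth and approximation.}
Graph networks are closely tied to distributed algorithms~\cite{sato19}. Without a global readout, the round complexity of $(1\pm\eps)$-approximation for our three problems is $\eps^{-1}\log n$ up to lower-order factors~\cite{gkm,cl}. We borrow two tools from this area: clustering by random shifts~\cite{ls,mpx}, and edge subdivision to obtain the factor $1/\eps$ in a lower bound~\cite{cl}.

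\smallskip\noindent
{\bf Optimization on random graphs.}
On random regular graphs of large degree, local algorithms find independent sets of only half the optimal size~\cite{gs1,rv}. Gamarnik~\cite{gam} deduced the same limit for one evaluation of a constant-depth network. Gamarnik and Sudan~\cite{gs2} treat sequential algorithms for random constraint satisfaction with constant radius and a random order of variables. They note that implementations use a score-dependent order and more iterations. Hoppen and Wormald~\cite{hw} convert a class of prioritized algorithms, which delete the edges they explore, into local ones. We allow a score-dependent order, a growing radius and repeated inspection of the same edges. Our proof uses configuration models with edge classes and their tree limits~\cite{bc}. Cutting a computation into blocks and guessing what crosses the cuts is an old idea in complexity theory~\cite{ppst}.

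\section{Sequence Length in the \model{} Model}\label{sec:length}

Throughout, $\log$ has base $2$, and $B_r(v)$ is the ball of radius $r$ around $v$.

\subsection{Formal Decoding Model}

A \emph{$(T,B,R)$-decoder} builds a vertex set $S$, starting from the empty set. Every vertex receives $BT$ independent uniform bits, $B$ for each step of its sequence. These bits are drawn once.

The \emph{representation} of $v$ is the isomorphism type of the rooted ball $B_T(v)$, labeled with the bits and with membership in $S$. A \emph{rule} maps each representation to a real score or to ``idle''. A \emph{gather call} reads the multiset of all representations and returns a rule.

At each move, the non-idle vertex outside $S$ with the highest score joins $S$, and all representations are updated. Ties are broken by a fixed vertex order, either the input order or a uniformly random one. The decoder makes at most $R$ gather calls, at times of its choice, and stops when it wishes. Rules and gather calls may depend on $n$ and $\eps$ and have no computational limits.

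A decoder is \emph{$\eps$-accurate} on a class of graphs if, on each of them, with probability at least $2/3$ it returns a feasible solution whose value differs from the optimum by at most an $\eps$ fraction.

{\bf What the model covers.}
The $Q$-function of Dai et al.~\cite{dai} is the sum of a local term and a term that is the same for all vertices. The second term does not affect the selected vertex, so their solver is a decoder with $R=1$, for any width and weights. The $Q$-function in~\cite{g2s} has the same form, but its forget gate also reads a global sum. That network is covered when its noise is as above and this sum is refreshed at most $R$ times. Refreshing it after every move is outside the range of our lower bound.

\subsection{The Optimal Length}

\begin{thm}\label{thm:main}
There is an integer $D_0$ such that for every $D\ge D_0$ there are $c,C>0$ for which the following holds when $n$ is large. Suppose
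\[
(\log n)^{-1/500}\le\eps\le c,\qquad 1\le B\le(\log n)^{1/500},\qquad 1\le R\le 2^{(\log n)^{1/3}}.
\]
Consider minimum vertex cover, maximum independent set or max cut on graphs with at most $n$ vertices and degree at most $D$. The least $T$ for which an $\eps$-accurate $(T,B,R)$-decoder exists satisfies
\[
c\,\eps^{-1}\log\log n\;\le\;T\;\le\;C\,\eps^{-1}\log\log n .
\]
\end{thm}

Some limit on the noise is necessary. With $3\log n$ bits, all vertices have distinct names with high probability, and one gather call at $T=1$ reads the whole graph.

{\bf Short sequences suffice.}
The upper bound holds for every degree bound and needs only anonymous message passing (proof in Appendix~\ref{app:upper}).

\begin{thm}\label{thm:upper}
Fix $D$, let $n$ be large, and let $1/\log n\le\eps\le1/2$. Each of the three problems has a $(T,1,1)$-decoder with $T=O_D(\eps^{-1}\log\log n)$ that is $\eps$-accurate on graphs with at most $n$ vertices and degree at most $D$. Its local step is color refinement of the random bits.
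\end{thm}

The proof rests on a dichotomy. If the ball of radius about $\eps^{-1}\log\log n$ around a vertex has at least $3\log n$ vertices, its noise identifies the vertex in the whole graph. Otherwise the graph grows slowly there and can be cut into pieces that are solved locally. The gather call solves an NP-hard problem, so the theorem describes the information in the representation. It does not say that a particular network can be trained to extract it.

{\bf Shorter sequences fail.}
For the lower bound it is not enough to exhibit graphs with equal neighborhoods. Consider the rule with $T=2$ that forbids neighbors of $S$ and prefers vertices at distance two from $S$. It finds a maximum independent set in every connected regular bipartite graph, whatever the girth. We therefore use random regular graphs, analyzed in the next section, and subdivide their edges (proof in Appendix~\ref{app:lower}).

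\section{Greedy Decoding on Random Graphs}\label{sec:greedy}

We work in the configuration model. Each of $n$ vertices has $d$ numbered \emph{ports}, $dn$ is even, and the graph $G$ is given by a uniform perfect matching $M$ of the ports. To handle subdivision, we let a vertex be selected several times.

{\bf Slot processes.}
Each vertex has a fixed string of $p$ noise bits and $p$ \emph{slots}, initially empty. Slots have independent \emph{priorities}, uniform in $[0,1]$. The \emph{state} of a vertex is its set of filled slots. Its \emph{view} is the tree of non-backtracking walks of length at most $k$ starting from it, labeled with port numbers, noise strings and states.

A rule gives a score, or ``idle'', to each empty slot as a function of the slot's number and the view of its vertex. The \emph{key} of a non-idle slot is the pair (score, priority), ordered lexicographically. A move fills the slot with the largest key. A \emph{run with $R$ rules} is a sequence of moves divided into at most $R$ intervals, with one rule in each.

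A fixed function of the final state gives an output $z_v\in\{0,1\}$. For a symmetric $g:\{0,1\}^2\to[0,1]$, let $\val$ be the average of $g(z_u,z_v)$ over the edges. A \emph{local algorithm} on the infinite $d$-regular tree computes $z_v$ from independent uniform labels in a ball of finite radius around $v$, by the same measurable function at every vertex. Let $\lambda$ be the supremum of $\E\,g(z_u,z_v)$, for an edge $uv$, over local algorithms.

\begin{thm}\label{thm:random}
Fix $d\ge3$ and $g$. Put $P=(\log n)^{1/100}$, and suppose that $p\le P$ and $d^{k+1}\le P$. With probability $1-O(2^{-P^{20}})$ over the matching and the priorities, every run with at most $2^{P^{40}}$ rules satisfies
\[
\val\le\lambda+1/P.
\]
\end{thm}

The statement holds for all runs at once. The rules and the stopping time may therefore be chosen with full knowledge of $G$. In particular, the bound survives trying every length up to $k$ and keeping the best result, as is done in~\cite{g2s}.

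{\bf Outline of the proof.}
The proof is in Appendix~\ref{app:random}. We record partial knowledge of the graph by assigning classes to ports. The \emph{value} of this knowledge is the best performance of a local algorithm on the corresponding random tree. Exposing edges changes the value only by small fluctuations.

We then split a run into short epochs. The region touched in one epoch is nearly a forest, so it can be cut into small pieces. Each piece can be replayed from one vertex, given a short program that describes its interaction with the others. The programs have $o(n)$ bits in total, which permits a union bound.

Two further steps let the radius reach order $\log\log n$. The cost of guessing where the pieces start is cancelled by the probability that they fit together. And after each epoch we forget enough about the pieces to keep the number of classes at $n^{o(1)}$.

\section{Conclusion}

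Under the restrictions of Theorem~\ref{thm:main}, the sequence has to grow with the graph even for approximate solutions and greedy decoding, as proposed in~\cite{g2s}. The required growth is doubly logarithmic. We do not know whether the lower bound holds with a gather call after every move, or with noise redrawn between moves. It would also be interesting to treat unbounded degrees, and to find the exact threshold on random regular graphs.

\begin{thebibliography}{99}\small
\bibitem{abboud} R.~Abboud, \.I.~\.I.~Ceylan, M.~Grohe, T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
\bibitem{bc} C.~Bordenave, P.~Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{cl} Y.-J.~Chang, Z.~Li. The complexity of distributed approximation of packing and covering integer linear programs. PODC, 2023.
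\bibitem{dai} H.~Dai, E.~Khalil, Y.~Zhang, B.~Dilkina, L.~Song. Learning combinatorial optimization algorithms over graphs. NeurIPS, 2017.
\bibitem{fl} A.~Frieze, T.~\L uczak. On the independence and chromatic numbers of random regular graphs. \emph{J. Combin. Theory B}, 1992.
\bibitem{gam} D.~Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. arXiv:2306.02555, 2023.
\bibitem{gs1} D.~Gamarnik, M.~Sudan. Limits of local algorithms over sparse random graphs. arXiv:1304.1831, 2013.
\bibitem{gs2} D.~Gamarnik, M.~Sudan. Performance of Survey Propagation guided decimation algorithm for the random NAE-$K$-SAT problem. arXiv:1402.0052, 2014.
\bibitem{gkm} M.~Ghaffari, F.~Kuhn, Y.~Maus. On the complexity of local distributed graph problems. STOC, 2017.
\bibitem{gonon} L.~Gonon, T.~Meyer-Brandis, N.~Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
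\bibitem{hw} C.~Hoppen, N.~Wormald. Local algorithms, regular graphs of large girth, and random regular graphs. arXiv:1308.0266, 2013.
\bibitem{ls} N.~Linial, M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 1993.
\bibitem{mww} B.~McKay, N.~Wormald, B.~Wysocka. Short cycles in random regular graphs. \emph{Electron. J. Combin.}, 2004.
\bibitem{mpx} G.~Miller, R.~Peng, S.~C.~Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
\bibitem{morris} C.~Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
\bibitem{mr} E.~Mossel, N.~Ross. Shotgun assembly of labeled graphs. \emph{IEEE Trans. Netw. Sci. Eng.}, 2019.
\bibitem{nerem} R.~Nerem, M.~Black, A.~Vasileiou, C.~Morris, Y.~Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
\bibitem{ppst} W.~Paul, N.~Pippenger, E.~Szemer\'edi, W.~Trotter. On determinism versus non-determinism and related problems. FOCS, 1983.
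\bibitem{rv} M.~Rahman, B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.}, 2017.
\bibitem{rg} E.~Rosenbluth, M.~Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
\bibitem{sato19} R.~Sato, M.~Yamada, H.~Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS, 2019.
\bibitem{sato21} R.~Sato, M.~Yamada, H.~Kashima. Random features strengthen graph neural networks. SDM, 2021.
\bibitem{g2s} S.~B.~Venkatakrishnan, M.~Alizadeh, P.~Viswanath. Graph2Seq: scalable learning dynamics for graphs. arXiv:1802.04948, 2018.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? ICLR, 2019.
\end{thebibliography}

\appendix

\section{Section~\ref{sec:length} Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume $D\ge2$. Set
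\[
\eta=\frac{\eps}{224D^2},\qquad N=\lceil3\log n\rceil,\qquad r=\lceil\eta^{-1}\ln(N/\eta)\rceil,\qquad t=3r+3,\qquad \beta=\lceil10\,r\log D\rceil .
\]
During the first $2\beta$ steps each vertex stores its random bits. The first $\beta$ bits are its \emph{name}. The others determine a \emph{shift} $\delta_v\in\{0,\dots,r\}$. We choose its law within total variation distance $(r+1)2^{-\beta}$ of the law of $\min(X,r)$, where $\PP(X\ge j)=(1-\eta)^j$.

The vertices then run $t+2$ rounds of color refinement. The depth-$0$ color of a vertex is its name and shift. Its depth-$(j+1)$ color is its depth-$j$ color together with the multiset of depth-$j$ colors of its neighbors. The total length is $O_D(\eps^{-1}\log\log n)$.

From the depth-$(t+2)$ colors, the gather call learns the size of each depth-$(t+1)$ color class and the number of edges within and between these classes. It returns a rule that selects the best feasible union of such classes. It remains to show that a good union exists.

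{\bf Large balls have unique colors.}
Call $v$ \emph{clean} if the names in $B_{t+1}(v)$ are distinct. A vertex is unclean with probability at most $D^{2t+4}2^{-\beta}\le\eta$. We claim that, with probability at least $1-1/n$, no clean $v$ with $|B_t(v)|\ge N$ shares its depth-$t$ color with another vertex.

For each $v$ with $|B_t(v)|\ge N$, fix a subtree $U$ rooted at $v$ with $N$ vertices and depth at most $t$. Suppose that $v$ is clean and $u\ne v$ has the same color. Descending $U$ gives a name-preserving homomorphism $\varphi:U\to G$ with $\varphi(v)=u$. It is injective because the names on $U$ are distinct.

If $\varphi$ fixed some $w\neq v$, then the parent of $w$ and its image would be neighbors of $w$ with the same name, and hence equal. Repeating this would give $\varphi(v)=v$. So $\varphi$ has no fixed point, and $\varphi(U)$ is disjoint from $U$. There are at most $nD^N$ homomorphisms of $U$, and an injective one with disjoint image preserves names with probability $2^{-\beta N}$. The claim follows from $n^2(D2^{-\beta})^N\le1/n$.

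{\bf Small balls can be cut.}
Assign each $v$ to the \emph{cluster} of the vertex $u$ that maximizes $\delta_u-\mathrm{dist}(u,v)$, breaking ties by name and then by index. The maximum is nonnegative, so $\mathrm{dist}(u,v)\le r$. Call $v$ \emph{light} if $|B_{r+1}(v)|<N$.

Let $v$ be light and not isolated. Except with probability $2\eta$, the shifts in $B_{r+1}(v)$ agree with independent copies of $X$. For such copies, memorylessness shows that the largest value of $\delta_u-\mathrm{dist}(u,v)$ in this ball exceeds the second largest by at least $3$ with probability at least $(1-\eta)^3$. In that case all neighbors of $v$ are in its cluster. So $v$ has a neighbor in another cluster with probability at most $5\eta$.

Form $G'$ by removing every edge that joins two clusters and has a light endpoint. If a component of $G'$ meets several clusters, each of them contains a vertex that is not light. Every vertex $v$ of such a component therefore has $|B_{3r+1}(v)|\ge N$.

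{\bf The solution.}
Consider independent set or max cut. Choose an optimal solution $z^*$ of $G'$ component by component. On a component contained in one cluster, take the lexicographically first optimum in the order of names.

The depth-$t$ color of a clean vertex $v$ determines its ball of radius $3r+2$, with names and shifts. It therefore determines whether the component of $v$ lies in one cluster, and if so it determines $z^*_v$. If not, the color is unique by the claim. Thus some function $z$ of the depth-$t$ color agrees with $z^*$ at all clean vertices.

Let $Y$ be the total number of removed edges, unclean vertices and edges at unclean vertices. For max cut, $z$ is within $Y$ of the optimum. For independent set, drop both endpoints of every edge inside $z$. The result is a function of the depth-$(t+1)$ color and is within $2Y$ of the optimum. Its complement is a vertex cover with the same additive error.

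If $G$ has $n'$ non-isolated vertices, then $\E Y\le7D\eta n'$, and all three optima are at least $n'/(4D)$. By Markov's inequality, the relative error is at most $224D^2\eta=\eps$ with probability at least $3/4-1/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:lower}

The upper bound is Theorem~\ref{thm:upper}. The lower bound uses Theorem~\ref{thm:random} and three published results. Here $\alpha$ is the independence number, and $o_d(1)\to0$ as $d\to\infty$.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item An independent set produced by a local algorithm on the $d$-regular tree has density at most $(1+o_d(1))\ln d/d$~\cite{rv}.
\item A uniform $d$-regular graph on $n_0\to\infty$ vertices has $\alpha\ge(2-o_d(1))n_0\ln d/d$ with high probability~\cite{fl}.
\item If $(d-1)^{2j-1}=o(n_0)$, its girth exceeds $j$ with probability $\exp\big(-\sum_{i=3}^{j}(d-1)^i/(2i)+o(1)\big)$~\cite{mww}.
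\end{enumerate}
Fix $d$ and $a,\gamma>0$ so that the density in (i) is at most $a$ and the size in (ii) is at least $(a+3\gamma)n_0$. Put $D_0=4d$ and $q=\lfloor\gamma/(20d\eps)\rfloor$, which is positive when $c$ is small. Let $n_0$ be the largest even integer at most $n/(10dq)$. For a $d$-regular graph $G$ on $n_0$ vertices, define
\[
\Phi(z)=\sum_v z_v-\sum_{uv\in E(G)}z_uz_v .
\]
If $G$ is simple, then $\max\Phi=\alpha(G)$.

{\bf Independent set and vertex cover.}
Form $\Gamma$ with a vertex $x_v$ for each $v\in G$. For each \emph{ordered} adjacent pair $(u,v)$, add a path with $2q+1$ edges from $x_u$ to $x_v$. An independent set contains at most $q$ interior vertices of such a path, and at most $q-1$ if it contains both ends. The bound $q$ is attainable otherwise.

Let $z$ record which vertices $x_v$ belong to an independent set of $\Gamma$. That set has size at most $dqn_0+\Phi(z)$, while $\alpha(\Gamma)\ge dqn_0+\alpha(G)$. Its additive error is at least $\alpha(G)-\Phi(z)$. The same holds for vertex covers by taking complements.

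{\bf Max cut.}
Add to this graph a vertex $y_v$ for each $v$, joined to $x_v$ by $2(d-2)$ paths with two edges. For each ordered adjacent pair $(u,v)$, add a path with $2q$ edges from $y_u$ to $y_v$. Given a cut, let $z_v=1$ if it separates $x_v$ from $y_v$.

An odd path with both ends on one side has an uncut edge, and so does an even path with ends on different sides. Hence the number of uncut edges is at least
\[
2(d-2)\sum_vz_v+2\sum_{uv\in E(G)}\mathbf 1[z_u=z_v]\;=\;dn_0-4\Phi(z).
\]
Equality is attainable for every $z$ by placing all $y_v$ on one side. The additive error is again at least $\alpha(G)-\Phi(z)$.

In both constructions $\Gamma$ has at most $n$ vertices and degree at most $D_0$, and its optimum is at most $10dqn_0$.

{\bf Simulation.}
Let $u$ own $x_u$, $y_u$ and the interior vertices of the paths that start from them. These are at most $5dq$ vertices, and we treat them as slots of $u$. Give $\Gamma$ a uniformly random vertex order, which supplies the priorities.

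Suppose $T\le c\,\eps^{-1}\log\log n$, and let $k=\lceil T/q\rceil+3$. If the girth of $G$ exceeds $2k+1$, the view of $u$ determines the representation of every vertex that $u$ owns. The decoder then performs a run with $R$ rules and $p=O(qB(T+1))$. Put $P=(\log n_0)^{1/100}$. For small $c$ and large $n$ we have $d^{k+1}\le P$, $p\le P$ and $R\le2^{P^{40}}$.

Apply Theorem~\ref{thm:random} to $g(z,z')=(z+z')/d-zz'$, shifted into $[0,1]$. The output of a local algorithm can be made independent by deleting one endpoint of each violated edge. So its expected $\Phi$ per vertex is at most $a$. It follows that $\Phi(z)\le(a+\gamma)n_0$ for every run, except with probability $O(2^{-P^{20}})$.

Switching two edges changes $\max\Phi$ by at most $2$, and the configuration model is simple with probability bounded away from zero. By (ii) and Azuma's inequality, $\max\Phi\ge(a+2\gamma)n_0$ except with probability $e^{-\Omega(n_0)}$. By (iii), the girth exceeds $2k+1$ with probability $\Omega(e^{-P^2})$. Both failure probabilities remain $o(1)$ after conditioning on the girth.

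Thus, with probability $1-o(1)$, the output is infeasible or has relative error at least $\gamma/(10dq)>\eps$. By averaging, the decoder fails with probability greater than $1/3$ on some fixed input. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Implicit constants may depend on $d$, and $n$ is large. Put
\[
\ell=d\lceil P^{20}\rceil,\qquad K=2^{\ell^2}.
\]
A view has at most $P$ nodes and is described by $O(P^2)$ bits.

\subsection{The Value of a Labeling}

A \emph{labeling} $L$ assigns a \emph{class} to every port. Classes come with an involution $c\mapsto\bar c$. A matching is \emph{compatible} with $L$ if it pairs each port of class $c$ with one of class $\bar c$. We only consider labelings that have a compatible matching.

The \emph{type} of a vertex is the $d$-tuple of its classes, and $\pi_L$ is the empirical distribution of types. For a measure $\pi$ on types, write
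\[
\pi[c]=\sum_\tau\pi(\tau)\,|\{i:\tau_i=c\}|.
\]
Call $\pi$ \emph{balanced} if $\pi[c]=\pi[\bar c]$ for all $c$. Each $\pi_L$ is balanced.

A balanced distribution $\pi$ defines a random port-numbered $d$-regular tree $\TT(\pi)$. The root has type drawn from $\pi$. To each free port of class $c$ we independently attach a vertex of type $\tau$ by its port $i$, with probability $\pi(\tau)\mathbf 1[\tau_i=\bar c]/\pi[c]$. A given finite typed subtree containing the root thus appears with probability
\begin{equation}\label{eq:product}
\prod_{\text{vertices }v}\pi(\tau_v)\Big/\prod_{\text{edges }e}\pi[c_e].
\end{equation}

Let $V(\pi)$ be the supremum of the expected average of $g$ over the edges at the root, taken over local algorithms that also see classes and port numbers. Such algorithms can derive independent variables for ports and edges from their vertex labels. Write $V(L)=V(\pi_L)$ and $\TT(L)=\TT(\pi_L)$.

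If a local algorithm turns $\TT(\pi)$ into $\TT(\pi')$, then $V(\pi')\le V(\pi)$. With a single class, the port numberings are independent and uniform, so $V=\lambda$.

\begin{lem}\label{lem:lip}
For balanced distributions, $|V(\pi)-V(\pi')|\le3\,\TV(\pi,\pi')$.
\end{lem}

\begin{proof}
Let $\eta=\TV(\pi,\pi')$, $\rho=\min(\pi,\pi')$ and $w[c]=\max(\pi[c],\pi'[c])$. In $\TT(\pi)$, independently keep each vertex of type $\tau$ with probability $\rho(\tau)/\pi(\tau)$ and each edge of class $c$ with probability $\pi[c]/w[c]$. An edge is \emph{open} if it and both its endpoints are kept. Do the same in $\TT(\pi')$ with $\pi'$ in place of $\pi$.

In both trees, the root is kept and has type $\tau$ with probability $\rho(\tau)$. A class-$c$ port of a kept vertex leads through an open edge to port $i$ of a child of type $\tau$ with probability $\rho(\tau)\mathbf 1[\tau_i=\bar c]/w[c]$. So the open component of the root has the same law in both trees. A uniformly chosen edge at the root is open with probability
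\[
\frac1d\sum_c\frac{\rho[c]\rho[\bar c]}{w[c]}\;\ge\;\frac1d\sum_c\big(\rho[c]+\rho[\bar c]-w[c]\big)\;\ge\;1-3\eta .
\]

Given the open component in $\TT(\pi')$, the subtrees behind its closed ports are independent, with laws that depend only on the classes of those ports. In $\TT(\pi)$, let every kept vertex sample an imaginary subtree from this law for each of its closed ports. Run any local algorithm for $\TT(\pi')$ on the open component completed by these subtrees. Vertices that are not kept output $0$.

This is a local algorithm on $\TT(\pi)$. The endpoints of an open edge see the same completed tree, so open edges make the same expected contribution in both trees. Since $0\le g\le1$, we get $V(\pi)\ge V(\pi')-3\eta$. The other inequality is symmetric.
\end{proof}

In a \emph{round}, each port sends a prescribed symbol, possibly silence, to its partner. The labeling $L^+$ appends to each class the symbols sent and received. If $M$ is uniform among the matchings compatible with $L$, then given $L^+$ it is uniform among those compatible with $L^+$.

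\begin{lem}\label{lem:round}
Let $M$ be uniform among the matchings compatible with $L$, and let $m$ ports be non-silent. Suppose that at most $N$ types can be formed from the classes and symbols in use. Then for $0\le\theta\le1$,
\[
\E\exp\big(\theta n\,|V(L^+)-V(L)|\big)\le\exp(18\theta^2m+7d^2N).
\]
In particular, $\E|V(L^+)-V(L)|=O(Nn^{-1/2})$.
\end{lem}

\begin{proof}
Let $Q(\cdot\mid c)$ be the empirical distribution of the symbols sent by ports of class $c$. Choose a uniform vertex with its actual sent symbols, and let each of its ports, of class $c$ say, independently receive a symbol from $Q(\cdot\mid\bar c)$. Let $\hat\pi$ be the law of the resulting type. It is balanced, because
\[
\hat\pi[(c,x,y)]=\pi_L[c]\,Q(x\mid c)\,Q(y\mid\bar c).
\]
In $\TT(L)$, let each vertex independently draw its $d$ symbols from their empirical joint law given its type, and send them. By \eqref{eq:product}, the result is $\TT(\hat\pi)$. Erasing the symbols reverses this operation, so $V(\hat\pi)=V(L)$.

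Fix a set $A$ of types, and let $F=n\pi_{L^+}(A)$. Let $N_c$ be the number of ports of class $c$. Couple the partners of a vertex of type $(c_1,\dots,c_d)$ with independent uniform ports of classes $\bar c_1,\dots,\bar c_d$. The coupling fails only if a draw hits the vertex itself or an earlier draw, which has probability at most $\sum_i2d/N_{c_i}$. Summing over vertices gives $|\E F-n\hat\pi(A)|\le2d^2N$.

Now expose the partners of the $m$ non-silent ports one at a time. They determine $F$. Transposing two possible partners gives a bijection between the corresponding completions and changes at most four types. The Azuma--Hoeffding bound therefore gives $\E e^{3\theta(F-\E F)}\le e^{18\theta^2m}$.

By Lemma~\ref{lem:lip}, $n|V(L^+)-V(L)|\le3\max_A(F-n\hat\pi(A))$. Summing over the $2^N$ sets $A$ proves the first assertion. The second follows from Jensen's inequality with $\theta=n^{-1/2}$.
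\end{proof}

Let $\FF$ be a family of vertex-disjoint rooted subtrees in a matching compatible with $L$. The \emph{shape} of a tree is its rooted port-numbered form, together with the classes of all ports of its vertices. The labeling $L[\FF]$ gives each port on an edge of $\FF$ the class (shape, position of the port). Other ports keep their classes.

\begin{lem}\label{lem:blocks}
\emph{(a)} Attaching a tag to each tree of $\FF$, and adding it to the classes on that tree's edges, does not change $V(L[\FF])$.

\emph{(b)} Take some trees of $\FF$ with a common shape. Perform a round in which each of them signals from the same position, a port not on a tree edge, and all other ports are silent. Suppose the signals reach distinct vertices outside $\FF$. Let $\FF'$ be obtained by adding these edges and vertices. Then $V(L[\FF'])\le V(L[\FF]^+)$.
\end{lem}

\begin{proof}
The tree $\TT(L[\FF])$ consists of \emph{blocks}, each a single vertex or a copy of a shape. Suppose there are $n_a$ blocks of shape $a$ in the finite graph. Each vertex and each internal edge of such a block has frequency $n_a/n$. By \eqref{eq:product}, a finite connected union of blocks has probability
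\begin{equation}\label{eq:blocks}
\prod_{\text{blocks}}\frac{n_a}{n}\Big/\prod_{\text{edges $e$ between blocks}}\pi_{L[\FF]}[c_e].
\end{equation}
For (a), this formula shows that the tagged tree is obtained by drawing tags independently for the blocks, with their empirical law given the shape. Drawing and erasing tags are both local operations.

For (b), suppose that $m$ signals are sent and that $m_y$ of them reach a given pair $y=$ (type, port). In $\TT(L[\FF]^+)$, each block sends at most one signal. Each signal reaches a single vertex, which sends none and receives no other. Merge the sending block with this vertex. The merged block contributes $(m/n)(m_y/n)/(m/n)=m_y/n$ to \eqref{eq:product}, which is its frequency in the finite graph. Hence merging and erasing the signals gives the law \eqref{eq:blocks} for $L[\FF']$.
\end{proof}

\subsection{Cutting a Run into Pieces}

Divide $[0,1]$ into $K$ equal \emph{bins}. The \emph{level} of a key is the pair (score, bin of the priority). Start a new \emph{epoch} when the rule changes, when the current epoch has $\lceil n/K\rceil$ moves, or when the next move has a lower level than the first move of the current epoch.

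There are at most $K+pK$ breaks of the first two kinds. Between them, the initial levels of the epochs strictly decrease, and a rule has at most $K2^{O(P^2)}$ levels. So the number of epochs is at most some $J=2^{O(\ell^2)}=n^{o(1)}$.

Fix an epoch, and let $\zeta$ be the smallest key of its moves. Its \emph{header} consists of its rule, up to the ordering of scores, and $\zeta$. For fixed priorities there are $\exp(n^{o(1)})$ headers. The \emph{roots} are the vertices that have a key at least $\zeta$ when the epoch starts. All those keys have the level of the first move, so there is one bin in which every root has a slot.

Let $H$ be the union of the balls $B_k(u)$ over the vertices $u$ that move in the epoch. A root outside $H$ would keep its key and prevent the move with key $\zeta$, so all roots lie in $H$. Also, a vertex that moves is either a root or within distance $k$ of an earlier move of the epoch.

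Build a spanning forest of $H$ as follows. Start with the roots. When $u$ moves, \emph{discover} the missing vertices of $B_k(u)$ in breadth-first order, attaching each to its breadth-first parent.

Next, while some tree has more than $\ell$ vertices, cut off a minimal descendant subtree with at least $\ell/d$ vertices. This subtree has at most $\ell$ vertices. We obtain \emph{pieces} of size at most $\ell$ after at most $d|H|/\ell$ cuts. The top vertex of a piece is its \emph{seed}. A cut edge joins an \emph{exit port} of one piece to the \emph{entry port} at the seed of another.

Call a vertex \emph{irregular} if it lies on a cycle of length at most $\ell$, or if one of its slots shares a bin with another slot within distance $\ell$. A vertex of $H$ is \emph{special} if it satisfies one of the following:
\begin{itemize}[noitemsep,topsep=2pt]
\item it is irregular;
\item it is an endpoint of an edge of $G[H]$ that is not a tree edge of a piece;
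\item it makes the move with key $\zeta$.
\end{itemize}
Let $h_j$ be the size of $H$, and $b_j$ the number of special vertices, in epoch $j$. Each vertex lies in $H$ in at most $P^2$ epochs, because its ball of radius $k$ has at most $P^2$ slots. Thus $\sum_jh_j\le P^2n$.

\begin{lem}\label{lem:special}
With probability $1-O(2^{-\ell/2})$, every run with at most $K$ rules has $\sum_jb_j=O(P^2n/\ell)$.
\end{lem}

\begin{proof}
Let $s\le n2^{-\ell^2/2}$. The probability that some $s$ vertices span more than $(1+1/\ell)s$ edges is at most
\[
\binom ns2^{ds}(2s/n)^{(1+1/\ell)s}\le\big(e\,2^{d+2}\,2^{-\ell/2}\big)^s .
\]
The sum over $s\ge1$ is $O(2^{-\ell/2})$. The expected number of irregular vertices is $O(d^\ell+np^2d^{\ell}/K)$. So, with probability at least $1-2^{-\ell}$, there are at most $n2^{-\ell}$ of them. Assume both good events.

We have $|H|\le P\lceil n/K\rceil\le n2^{-\ell^2/2}$. Consider a component of $G[H]$ with $s$ vertices, $e$ edges, $r$ roots and $i$ irregular vertices. It has $e-s+r$ edges outside the spanning forest. We claim that this number is at most $3s/\ell+i$.

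A root that is not irregular is at distance more than $\ell$ from all other roots. If $s\ge\ell$, the balls of radius $\lfloor\ell/2\rfloor$ in the component around such roots are disjoint, and each has at least $\ell/2$ vertices. Hence $r\le i+2s/\ell$, and the claim follows from $e-s\le s/\ell$.

If $s<\ell$, then $e\le s$. When $r\ge2$, all roots are irregular, so $e-s+r\le i$. When $r=1$, the count is zero unless the component has a cycle, in which case the count is one and $i\ge1$. This proves the claim.

If $i_j$ counts the irregular vertices of $H$ in epoch $j$, it follows that $b_j\le2(d+3)h_j/\ell+3i_j+1$. Now sum over $j$, using $\sum_ji_j\le P^2n2^{-\ell}$.
\end{proof}

The \emph{record} of a vertex consists of its view at the start of the epoch, the bins of its slots, and the list of its slots whose priority is at least the priority in $\zeta$. A record has $O(P\ell^2)$ bits.

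We now describe a deterministic \emph{interpreter}. It receives a header, a binary \emph{program} and the record of a seed. It grows a tree by \emph{queries}. A query names an unused port of a vertex already found, and the answer is the partner's port number and the record of its vertex. Finally the interpreter outputs a new view for each vertex found and a set of exit ports. It fails if its input is malformed or if the tree would exceed $\ell$ vertices.

\begin{lem}\label{lem:program}
There are an interpreter and a number $\Lambda=O(P^3)$ with the following property. A piece with $b$ special vertices, together with its final views and exit ports, is reproduced from its seed by a program of length at most $\Lambda b$. The program is empty exactly when $b=0$.
\end{lem}

\begin{proof}
Let $Z$ be the set of vertices of the piece within tree distance $k$ of a special vertex. Then $|Z|\le Pb$. Call the other vertices of the piece \emph{ordinary}.

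Suppose that $v$ is ordinary and that $u$ moves during the epoch. Every walk of length at most $k$ between them lies in $H$. It must use only tree edges of the piece, since otherwise its first other edge, counted from $v$, would start at a special vertex too close to $v$. The current view of $v$ is therefore determined by its record, the discovered part of the piece and the moves made in the piece. For the same reason, if an ordinary vertex $u$ moves, then $B_k(u)$ is a subtree of the piece.

Whenever an ordinary vertex moves, it has already been discovered and has the largest key in the graph. The slots of ordinary vertices lie in distinct bins. So the next ordinary move can be found by comparing levels among the discovered ordinary vertices.

For $b\ge1$, number the vertices in order of discovery. The program lists $Z$, the final views in $Z$, the exit ports and the total number of ordinary moves. It also lists, in chronological order, the moves in $Z$ and the discoveries not caused by ordinary moves. Each entry includes the number of ordinary moves that precede it.

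The interpreter carries out the listed entries at their stated times. In between, it makes the best ordinary move and queries the missing part of that vertex's ball. By the preceding observations and induction, it follows the true history of the piece.

There are at most $p|Z|$ listed moves. A listed discovery is either in $Z$ or within distance $k$ of $Z$, so there are at most $P|Z|$ of them. Each entry takes $O(\log\ell)$ bits and each final view takes $O(P^2)$ bits. The total is $O(P^3b)$.

For $b=0$, the piece is a whole component of $G[H]$, and the move with key $\zeta$ occurs elsewhere. At that moment all keys in the piece are below $\zeta$. They stay so for the rest of the epoch, because only a move in the piece could change them. On the empty program, the interpreter therefore makes best moves until no key is at least $\zeta$, a condition it can test from the records.
\end{proof}

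\subsection{The Effect of One Epoch}

From now on, fix the priorities. A \emph{snapshot} is a labeling together with stored data at each vertex, including a view. The stored views need not be correct for a given matching. A snapshot and a header determine a record for every vertex and a set of roots.

Let $M$ be compatible with a snapshot $L$, and fix a header. An \emph{$(h,b)$-tiling} of $M$ is a family $\FF$ of vertex-disjoint trees with $h$ vertices in total. Each tree has a seed, a program and at most one entry port, located at the seed. We require the following.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Each tree is the one that the interpreter grows in $M$ from its seed and program.
\item The seeds without entry ports are exactly the roots.
\item Entry ports, exit ports and ports on tree edges are distinct, and $M$ matches the entry ports bijectively to the exit ports.
\item At most $b$ programs are nonempty, including those of all seeds with entry ports. Each has length at most $\Lambda\ell$, and their total length is at most $\Lambda b$.
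\end{enumerate}
The \emph{description} of a tree consists of its program, entry port, rooted port-numbered form and records. Unlike a shape, it contains no classes.

A tiling in epoch $j$ defines a \emph{successor} snapshot $L'$. Append $(j,\text{description},\text{position})$ to the class of each port on a tree edge. Append $(j,\text{in})$ to entry ports and $(j,\text{out})$ to exit ports. Extend the involution by exchanging the two ends of each tree edge, and by exchanging ``in'' with ``out''. Each vertex of a tree stores its description, its position and the new view output by the interpreter.

We use the following invariance: \emph{every matching compatible with $L'$ has a tiling with successor $L'$.} Indeed, the vertices with a given description, joined by the new tree classes, form a covering of the described tree. A covering of a tree is a disjoint union of copies of it. Each copy has the described records, so the interpreter reproduces it. The remaining conditions are visible in $L'$.

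The first snapshot is obtained from the one-class labeling by $k$ rounds, in which ports send their numbers and partial views so that every vertex learns its view. Call a later snapshot \emph{admissible} if it is reached from a first snapshot in at most $J$ epochs, with each vertex belonging to a tree in at most $P^2$ of them.

A description has $O(P\ell^3)$ bits. An admissible class therefore has $O(P^3\ell^3)$ bits, and a shape on at most $\ell$ vertices has
\[
O(P^3\ell^4)=O\big((\log n)^{0.83}\big)
\]
bits. Thus the numbers of classes, shapes and types below are all $n^{o(1)}$, uniformly.

\begin{lem}\label{lem:epoch}
Fix an admissible snapshot $L$, an epoch number, a header, integers $h,b\ge1$ and $0\le\theta\le1$. Let $M$ be uniform among the matchings compatible with $L$. Summing over the admissible successors given by $(h,b)$-tilings,
\[
\sum_{L'}\PP(M\text{ is compatible with }L')\,e^{\theta n(V(L')-V(L))}
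\le\exp\big(18\theta^2h+3h/\ell+O(P^3b)+n^{0.7}\big).
\]
\end{lem}

\begin{proof}
{\bf Restoring the shapes.}
Fix $L'$ and condition on $M$ being compatible with it. Let $\FF$ be the corresponding tiling. For $\ell$ rounds, let each port on a tree edge send the current type of its vertex. The classes on tree edges are always functions of the $L'$-shape and the position, and at the end they determine both. So the final labeling is $L'[\FF]$ up to renaming. By Lemma~\ref{lem:round},
\[
V(L')\le\E\big[V(L'[\FF])\bigm|M\text{ is compatible with }L'\big]+n^{-1/3}.
\]
The labeling $L'[\FF]$ differs from $L[\FF]$ by tags on the trees and by the classes of at most $2b$ entry and exit ports. Lemmas~\ref{lem:blocks}(a) and~\ref{lem:lip} give $V(L'[\FF])\le V(L[\FF])+6b/n$.

Distinct successors compatible with $M$ come from distinct tilings of $M$. By Jensen's inequality, the sum in the lemma is at most
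\begin{equation}\label{eq:tilings}
e^{n^{2/3}+6b}\;\E\sum_{\text{tilings }\FF\text{ of }M}e^{\theta n(V(L[\FF])-V(L))}.
\end{equation}

{\bf Growing the trees.}
Given $M$, a tiling is determined by its entry ports and programs. Fix these, and run the interpreters while exposing $M$.

Process the pairs (shape, position) in order of increasing tree size. For each pair, answer simultaneously all pending queries at that position from trees of that shape. Abort if an interpreter fails, or if the answers do not lie on distinct vertices outside the current trees. Call the growth \emph{successful} if it ends with $h$ vertices, distinct entry, exit and tree ports, and as many exit ports as entry ports.

Given the exposed edges, the remaining ports are matched uniformly subject to their classes. The exposed edges are silent in each batch, so Lemma~\ref{lem:round} applies conditionally. Lemma~\ref{lem:blocks}(b) then bounds the value after the batch. Initially the trees are single vertices, so $L[\FF]=L$. There are $n^{o(1)}$ batches, and a successful growth makes at most $h$ queries.

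Divide the exponential in Lemma~\ref{lem:round} by its bound, and multiply over the batches. This gives a nonnegative supermartingale, so
\begin{equation}\label{eq:growth}
\E\big[\mathbf 1_{\text{success}}\,e^{\theta n(V(L[\FF])-V(L))}\big]\le\exp\big(18\theta^2h+n^{o(1)}\big).
\end{equation}

{\bf Fitting the trees together.}
Condition on a successful growth. Among the $N_c$ ports of $L$-class $c$, let $m_c$ be the number of entry ports, and let $u_c$ be the number of entry, exit and tree ports. Then $m=\sum_cm_c\le b$ and $\sum_cu_c\le2h$.

Expose the partners of the exit ports one at a time. Suppose that all previous ones met entry ports and that $i$ entry ports of class $c$ remain. An exit port of class $\bar c$ meets one of them with probability at most $i/(N_c-u_c+i)$. So the entries and exits are matched with probability at most
\begin{equation}\label{eq:fit}
\prod_c\binom{N_c-u_c+m_c}{m_c}^{-1}
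\le\prod_c\frac{\binom{u_c}{m_c}}{\binom{N_c}{m_c}}
\le\frac{\binom{2h}{m}}{\prod_c\binom{N_c}{m_c}} .
\end{equation}
The first inequality uses $(N_c-m_c+i)/(N_c-u_c+i)\le(u_c-m_c+i)/i$ for $1\le i\le m_c$.

{\bf Summing over the choices.}
There are $\exp(n^{o(1)})$ vectors $(m_c)$. For each of them there are at most $\prod_c\binom{N_c}{m_c}$ choices of entry ports, which cancels the denominator in \eqref{eq:fit}. The numerator is at most $e^{2h/\ell}\ell^b$.

A tiling has at most $h$ seeds. Those with nonempty programs can be chosen in at most $\sum_{i\le b}\binom hi\le e^{h/\ell}\ell^b$ ways, and their programs in at most $4^{\Lambda b+1}$ ways. Combining these counts with \eqref{eq:tilings}, \eqref{eq:growth} and \eqref{eq:fit} proves the lemma.
\end{proof}

\subsection{Completing the Proof}

A \emph{history} consists of the $k$ initial rounds, a sequence of admissible successor snapshots, and one final round. In the final round each vertex sends, on all its ports, the output $z_v$ read from its stored view. We require $\sum_jh_j\le P^2n$, and that $\sum_jb_j$ obey the bound of Lemma~\ref{lem:special}.

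Assume the event of that lemma. By Lemma~\ref{lem:program}, every run gives a history compatible with $M$ whose stored views are the true views. Let $L_{\rm end}$ be its last labeling. On $\TT(L_{\rm end})$, the local algorithm that outputs the last symbol sent achieves exactly $\val$. Hence $\val\le V(L_{\rm end})$.

There are $\exp(n^{o(1)})$ sequences of headers and pairs $(h_j,b_j)$. For each sequence, apply Lemma~\ref{lem:round} to the $k+1$ rounds and Lemma~\ref{lem:epoch} to the epochs. The initial value is $\lambda$, and $d(k+1)\le P^2$. This gives
\[
\sum_{\text{histories}}\PP(M\text{ is compatible with }L_{\rm end})\,e^{\theta n(V(L_{\rm end})-\lambda)}
\le\exp\big(36\theta^2P^2n+O(P^5n/\ell)+n^{3/4}\big).
\]

Take $\theta=P^{-4}$ and recall that $\ell\ge P^{20}$. The probability that some history compatible with $M$ has $V(L_{\rm end})>\lambda+1/P$ is at most
\[
\exp\big(-nP^{-5}+36nP^{-6}+O(nP^{-15})+n^{3/4}\big)\le\exp\big(-n/(2P^5)\big).
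\]
This holds for every choice of distinct priorities. Adding the failure probability of Lemma~\ref{lem:special}, and using $\ell/2\ge P^{20}$, proves Theorem~\ref{thm:random}. \qed

\end{document}
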